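# How many numbers must a sequential estimator keep? Sharp efficiency bounds for linear recursions on sub-samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential one-step (SOS) estimator reads sub-samples of size $n$ and keeps only its current $p$-dimensional estimate between them. We determine how far it can be improved by a better update or a larger state. The setting is Gaussian linear regression with unknown covariate covariance and a growing number of disjoint sub-samples. We consider all regression-equivariant recursions that keep $m$ real numbers and are linear in the state and the responses. Their coefficients may depend arbitrarily on the covariates of the current sub-sample. For $p\le m\le 2p$, provided that $m>p$ or $n\ge3$, the minimax variance inflation is
$$1+\Theta\left(\frac{2p-m}{n+m-p}\right)$$
with universal constants. Thus full efficiency in this class requires exactly $2p$ numbers, which is what Polyak–Ruppert averaging keeps. For $m=p$ and $n/p\to\infty$, the optimal excess is asymptotic to $(p+1)/n$, and SOS attains it. For $n=1$ we find the minimax inflation exactly. It equals $p/(m-p)$ whenever $m-p$ divides $p$.

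**KEYWORDS** iterate averaging, memory constraint, minimax lower bound, one-step estimator, sub-sampling

## 1 | INTRODUCTION

A regression on a data set that exceeds memory can be fitted by loading one sub-sample at a time. The SOS estimator of Wang et al. (2022) does this with a very small state. It takes one Newton step on each sub-sample and averages the results, so only $p$ numbers pass from one sub-sample to the next. For $K$ sub-samples of size $n$ drawn from $N$ records, those authors obtain the covariance $\{1/(nK)+1/N\}\Sigma\{1+o(1)\}$ as $n\to\infty$.

The $o(1)$ term does not vanish as more sub-samples are read. In Gaussian linear regression, SOS reduces to the average of the sub-sample least squares estimators. Its variance is then $n/(n-p-1)$ times the efficient variance, a familiar loss of averaging (Rosenblatt & Nadler, 2016). For $n\le p+1$ it is undefined or has infinite variance. We ask whether a better update could reduce this loss, and how many more numbers are needed to remove it.

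Two families of methods avoid the loss. The first accumulates a $p\times p$ information matrix (Lin & Xi, 2011; Bercu et al., 2020; Luo & Song, 2020). The second keeps a stochastic gradient iterate together with its average, which takes $2p$ numbers (Ruppert, 1988; Polyak & Juditsky, 1992).

The closest lower bounds we know are those of Ge et al. (2019), for the last iterate of stochastic gradient descent with scalar step sizes. In terms of the condition number $\kappa$, they show that polynomially decaying steps lose a factor $\kappa$. They also show that a schedule that ignores the horizon loses $\kappa/\log\kappa$ infinitely often, while step decay with a known horizon loses at most order $\log\kappa$. These results do not cover sub-sample Hessians or auxiliary state variables. Arjevani et al. (2016) study convergence rates of deterministic linear iterations, and our class of methods is in the same spirit. Other memory bounds count bits (Dagan et al., 2019; Sharan et al., 2019; Wu et al., 2026), or count the continuous coordinates needed to reproduce ridge regression exactly (Jenkinson Alvarez, 2026). None of these gives the efficiency attainable with between $p$ and $2p$ numbers.

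We determine this efficiency, up to universal constants in the excess variance, for equivariant linear recursions in the Gaussian linear model. The recursions may use any function of the current covariates and any schedule, and they know the horizon. We also obtain sharp constants in two cases. With $p$ numbers and large sub-samples, SOS is optimal. With single observations, the optimum is given by an explicit integer partition of $p$.

Section 2 defines the class and states the results. Section 3 evaluates them numerically, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 | LINEAR RECURSIONS BY SUB-SAMPLING

### 2.1 | Basic notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The data satisfy the following condition.

**(C1)** The sub-samples $(X_k,Y_k)$, $1\le k\le K$, are independent, and $Y_k=X_k\beta+\varepsilon_k$. The rows of $X_k\in\mathbb R^{n\times p}$ are independent $N(0,H)$ vectors, and $\varepsilon_k\sim N(0,I_n)$ is independent of $X_k$. Both $\beta$ and the positive definite matrix $H$ are unknown.

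Independence corresponds to letting $N\to\infty$ first, so that the sub-samples are disjoint and the term $1/N$ disappears. The risk of an estimator is
$$\rho_K(\beta,H)=nK\,E\{(\hat\beta-\beta)^\top H(\hat\beta-\beta)\}.$$
For least squares on all $nK$ observations, $\rho_K\to p$. For SOS with $n\ge p+2$, $\rho_K=np/(n-p-1)$ for every $(\beta,H)$.

### 2.2 | Recursions with $m$ registers

Fix an initial value $\beta_{\rm ini}$. An *$m$-register recursion* satisfies two conditions.

**(C2)** Its state $s_k\in\mathbb R^m$ and its output are
$$s_0=L\beta_{\rm ini},\qquad s_k=A_k(X_k)s_{k-1}+B_k(X_k)Y_k,\qquad \hat\beta=A_{K+1}s_K .$$
Here $L$ and $A_{K+1}$ are fixed matrices, and $A_k,B_k$ for $k\le K$ are arbitrary measurable matrix functions. All of them may depend on $K$.

**(C3)** For almost all covariates and every $b\in\mathbb R^p$, adding $b$ to $\beta_{\rm ini}$ and $X_kb$ to every $Y_k$ adds $b$ to $\hat\beta$.

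Condition (C3) is regression equivariance, and it forces $m\ge p$. With $m=p$, the class contains SOS, stochastic gradient descent, block Kaczmarz and proximal methods, and every preconditioner built from the current covariates. With $m=2p$, it contains momentum and Polyak–Ruppert averaging. It excludes methods whose coefficients depend on earlier data, such as AdaGrad and recursive least squares. Some restriction of this kind is needed, because an unrestricted real number can encode the whole data set.

The *minimax variance inflation* is
$$\mathcal R(n,p,m)=\frac1p\,\inf\ \sup_{\beta,H}\ \limsup_{K\to\infty}\rho_K(\beta,H),$$
where the infimum is over sequences of $m$-register recursions indexed by $K$. It is at least one, and full efficiency means $\mathcal R=1$. Throughout, $p\le m\le2p$, and $r=m-p$ is the number of spare registers.

### 2.3 | Theoretical properties

We begin with the regime for which SOS was designed. Let $h(x)=x(x+1)/(n-x-1)$.

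**Theorem 1.** *Assume (C1)–(C3).*

1. *If $n\ge p+2$, then $\mathcal R(n,p,m)\le1+\{h(p)-h(r)\}/p$.*
2. *As $n/p\to\infty$, uniformly in $p$ and $m$,*
$$\{1-o(1)\}\frac{(2p-m)(p+1)}{np}\le\mathcal R(n,p,m)-1\le\{1+o(1)\}\frac{(2p-m)(m+1)}{np}.$$

The proof is in Appendix B.1. At $m=p$, both bounds equal the excess of SOS to first order. Therefore no reweighting, shrinkage of the Hessian or other change within (C2)–(C3) improves its leading constant in the worst case.

The lower bound explains the number $2p$. Shifting the coefficient in the past data and in the current data gives $2p$ directions, and at least $2p-m$ of them leave the state unchanged. Efficiency requires these directions to match $H^{-1}$, which one sub-sample cannot determine.

For smaller sub-samples the loss is of first order. For integers $a\ge0$ and $w\ge1$, let $Q(a,w)$ be the sum of the squared sizes of the residue classes modulo $w$ in $\{1,\ldots,a\}$. Then $a^2/w\le Q(a,w)\le a(1+a/w)$.

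**Theorem 2.** *Assume (C1)–(C3).*

1. *If $r\ge1$, then $\mathcal R(n,p,m)\le Q(p,r)/p$ for every $n$.*
2. *If $n<p$ and $n+r\ge2$, then*
$$\mathcal R(n,p,m)\ge\{n-1+Q(p-n+1,\ n+r-1)\}/p .$$
3. *For $p<m\le2p$, we have $\mathcal R(1,p,m)=Q(p,m-p)/p$. For $p\ge2$, we have $\mathcal R(1,p,p)=\infty$.*

The proof is in Appendix B.2. It orthogonalises the covariates in order and shows that, for a suitable random $H$, a recursion can learn about only $n+r-1$ consecutive coordinates at a time, apart from the first $n-1$. Coordinates in one residue class must therefore share the stream. The matching construction slides a window of $r$ coordinates along the parameter.

The last assertion bears on the results of Ge et al. (2019). With single observations, no schedule and no preconditioner built from the current covariates keeps the inflation of the last iterate bounded over all $H$. One extra register makes it bounded, with optimal value $p$.

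The next result shows that rows of a sub-sample can take the place of registers.

**Proposition 1.** *Assume (C1)–(C3). For $1\le d\le\min(p,n-2)$,*
$$p\,\mathcal R(n,p,m)\le\frac{2n}{n-d}\,Q(p-d,r+d)+\frac{2nd}{n-d-1}.$$

The proof is in Appendix B.3. The state of SOS therefore suffices for bounded inflation as soon as $n\ge3$, whereas SOS itself needs $n\ge p+2$. Together, these results give the order of the loss.

**Theorem 3.** *Assume (C1)–(C3). There are universal constants $c,C>0$ such that, whenever $p\le m\le2p$ and either $m>p$ or $n\ge3$,*
$$c\,\frac{2p-m}{n+m-p}\le\mathcal R(n,p,m)-1\le C\,\frac{2p-m}{n+m-p}.$$

The proof is in Appendix B.4. Since $\mathcal R$ is non-increasing in $m$, it follows that $\mathcal R(n,p,m)>1$ for every $n$ when $m<2p$.

## 3 | NUMERICAL ILLUSTRATION

Table 1 evaluates Theorem 2 for $p=12$ and $n=1$. The entries are exact.

**TABLE 1** Minimax variance inflation for $p=12$ and $n=1$

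| $m$ | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 21 | 24 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathcal R$ | $\infty$ | 12 | 6 | 4 | 3 | 2.5 | 2 | 1.5 | 1 |

At the smallest simulation size of Wang et al. (2022), namely $p=5$ and $n=100$, the inflation of SOS in the linear model is $1.064$. Theorem 1 gives at most $1.052$ with seven registers, and exactly one with ten.

## 4 | CONCLUDING REMARKS

Among equivariant linear recursions, SOS makes the best use of $p$ numbers when $n\gg p$, and Polyak–Ruppert averaging uses the fewest numbers compatible with full efficiency. These are worst-case asymptotic statements for the Gaussian linear model. The hard covariances in Theorem 1 are close to the identity, while those in Theorem 2 are very ill-conditioned. The constructions establish attainability and may need a very large $K$.

Several questions remain open. We have not found the exact constant for general $(n,p,m)$, or an upper bound for $m=p$ and $n=2$. An extension to logistic regression would also require a suitable class of nonlinear recursions.

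## APPENDIX A. USEFUL LEMMAS

Write $H=T^\top T$ and $X=ZT$, where $Z$ is an $n\times p$ standard Gaussian matrix with columns $Z_j$. Let $\mathbb G$ be the group of upper triangular $p\times p$ matrices with positive diagonal. For any function $f$ with values in row vectors of length $n$, Bessel's inequality gives
$$\|E\{f(Z)Z\}\|^2\le nE\|f(Z)\|^2. \tag{A1}$$

### A.1 Lemmas for the lower bounds

**Lemma 1.** *Suppose a sequence of recursions has $\sup_{\beta,H}\limsup_K\rho_K<R<\infty$. There are $m\times p$ matrices $L_k$, depending only on the recursion, with the following property. For every invertible $T$ and all large $K$, there are matrices $P_k$ and matrix functions $F_k$ such that*
$$P_0=0,\quad P_K=I,\quad K(P_k-P_{k-1})=E\{F_k(Z)Z\},\quad \frac nK\sum_{k=1}^KE\|F_k(Z)\|^2\le R. \tag{A2}$$
*Moreover, for each $k\ge2$ there is a $p\times m$ matrix $\Phi_k$, depending on $T$, with*
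$$P_k=\Phi_kL_kT^{-1},\qquad F_k(Z)=K\Phi_kB_k(ZT). \tag{A3}$$

*Proof.* Put $\Psi_k=A_{K+1}A_K\cdots A_{k+1}$, which depends only on the covariates after step $k$. Put $\Lambda_0=L$ and $\Lambda_k=A_k\Lambda_{k-1}+B_kX_k$, which depends only on those up to step $k$. Condition (C3) says that, almost everywhere,
$$\Psi_k\Lambda_k=I-\sum_{l>k}\Psi_lB_lX_l .$$
By Fubini's theorem, we can fix one value of $(X_1,\ldots,X_k)$ for which this holds for almost all later covariates. Let $L_k$ be the corresponding value of $\Lambda_k$. This choice is valid for every $H$, because all the designs have the same null sets.

We also have $\hat\beta-\beta=\Psi_0L(\beta_{\rm ini}-\beta)+\sum_k\Psi_kB_k\varepsilon_k$. Hence
$$\rho_K=nK\,E\|T\Psi_0L(\beta_{\rm ini}-\beta)\|^2+nK\sum_kE\|T\Psi_kB_k\|^2 .$$
When this is finite, $\Psi_kB_k$ and $\Psi_kL_k$ are integrable. Define $\Phi_kz=E(T\Psi_kz)$ on the subspace of vectors $z$ for which the expectation exists, and extend it linearly. This subspace contains the columns of $L_k$ and, by independence, those of $B_k(X)$ for almost every $X$.

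Define $P_k$ and $F_k$ by (A3) for every $k$. The second and third identities in (A2) follow. By Jensen's inequality,
$$\rho_K\ge nK\|P_0T(\beta_{\rm ini}-\beta)\|^2+\frac nK\sum_kE\|F_k\|^2 .$$
The bound on $\limsup_K\rho_K$ holds for arbitrarily large $\beta$, so $K\|P_0\|^2\to0$. Finally, replace $F_1$ by $F_1+KP_0Z^\top/n$ and $P_0$ by zero. This preserves the identities and changes the square root of the last expression in (A2) by $o(1)$. ∎

We call $T$ *good* at $K$ if the matrices just constructed satisfy (A2). Under any fixed distribution of $T$, the probability of being good tends to one. Also, (A1) and (A2) give $R\ge p$, so $\mathcal R\ge1$.

The next lemma is the main step for Theorem 2. Averaging over $\mathbb G$ comes from the Hunt–Stein method (Kiefer, 1957; James & Stein, 1961), and the use of recurrence follows an idea of Furstenberg (1976). For $L\in\mathbb R^{m\times p}$ and a measurable $B:\mathbb R^{n\times p}\to\mathbb R^{m\times n}$, define
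$$\mathcal V_T=\{(\phi LT^{-1},\ \phi B(\,\cdot\,T)):\phi\in\mathbb R^{1\times m}\}.$$
An element $(u,f)$ has squared norm $\|u\|^2+E\|f(Z)\|^2$, which may be infinite.

**Lemma 2.** *Let $n<p$, $w=n+r-1$ and $\delta>0$. There is a distribution $\mu$ on $\mathbb G$ such that the following holds for every $(L,B)$ and all $n\le i\le j\le p$ with $j>n$ and $j-i\ge w$. With $\mu$-probability at least $1-\delta$, the space $\mathcal V_T$ does not contain elements $(u,f)$ and $(u',f')$ of norm at most one with*
$$|u_i|\ge\delta\quad\text{and}\quad|E\{f'(Z)Z_j\}|\ge\delta .$$

*Proof.* The group $\mathbb G$ is solvable and hence amenable. By Reiter's condition (Greenleaf, 1969), there are distributions $\mu_\nu$ such that, for each $g\in\mathbb G$, the total variation distance between the laws of $gT$ and $T$ tends to zero when $T\sim\mu_\nu$. Suppose that no $\mu_\nu$ has the stated property. Along a subsequence, it then fails for some $(L_\nu,B_\nu)$ and a fixed pair $(i,j)$.

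*Step 1: Truncation.* Write $Z=Z_{\le n}(I_n,W)$, where $W$ has columns $W_{n+1},\ldots,W_p$. Let $\mathcal D$ be the set on which $Z_{\le n}$ lies in a compact set of invertible matrices and all entries of $W$ lie in $(-a,a)$. Choose it so large that $E\{\|Z_j\|^21(Z\notin\mathcal D)\}\le\delta^2/16$. On $\mathcal D$, the density of $(Z_{\le n},W)$ is bounded above and away from zero.

Replace $B_\nu$ by $B_\nu1(\|B_\nu\|\le M_\nu)$. Here $M_\nu$ is so large that $E\{\|Z_j\|^21(\|B_\nu(ZT)\|>M_\nu)\}\le\delta^2/16$ with $\mu_\nu$-probability at least $1-\delta/2$. Restrict all functions to $\mathcal D$. Then $\mathcal V_T$ is a subspace of dimension at most $m$ of the Hilbert space $\mathcal H=\mathbb R^p\oplus L^2(\mathcal D)$. By the Cauchy–Schwarz inequality, with probability at least $\delta/2$ its unit ball contains elements with $|u_i|\ge\delta$ and $|E(f'Z_j1_{\mathcal D})|\ge\delta/2$.

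Take an orthonormal basis of $\mathcal V_T$ by the Gram–Schmidt process, and pad it with zeros to an $m$-tuple. Such tuples lie in a compact metrisable space under the weak topology. Along a subsequence, they therefore converge in law. Let $\mathcal V$ be the span of the limiting random tuple, so that $\dim\mathcal V\le m$.

The two inequalities above are lower bounds on sums of squares of weakly continuous functionals of the tuple, so they pass to the limit. A function that does not depend on $W_j$ has $E(fZ_j1_{\mathcal D})=0$ by symmetry. Since $\mathcal V$ is not a union of two proper subspaces, with positive probability it contains an element
$$x=(u,f)\quad\text{such that } u_i\ne0\text{ and }f\text{ depends on }W_j. \tag{A4}$$

*Step 2: Contractions.* For $l>n$, let $\Theta_l$ be the open convex set of vectors $\theta=(\theta',\theta'')\in\mathbb R^n\times\mathbb R^{l-1-n}$ with $\|\theta'\|_\infty+a\|\theta''\|_1<a$. Let $g=g_{l,\theta}\in\mathbb G$ be the matrix for which $Zg$ is $Z$ with column $l$ replaced by $(Z_l+Z_{<l}\theta)/2$. This map sends $\mathcal D$ into itself. Thus
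$$g(u,f)=(ug^{-1},f(\,\cdot\,g))$$
defines a bounded operator on $\mathcal H$, and $g\mathcal V_T=\mathcal V_{gT}$.

The power $g^t$ changes only the $l$th coordinate of $u$, replacing it by $u_{<l}\theta+2^t(u_l-u_{<l}\theta)$. Let $f_\theta(Z)$ be $f$ evaluated with column $l$ replaced by $Z_{<l}\theta$. A change of variables gives
$$\|f(\,\cdot\,g^t)-f_\theta\|^2\le C2^{nt}\int_{\|z\|_\infty\le2a2^{-t}}\|f_{(\theta'+z,\theta'')}-f_\theta\|^2\,dz$$
for large $t$. For fixed $\theta''$, the map $\theta'\mapsto f_\theta$ is square integrable. The Lebesgue differentiation theorem for Hilbert-valued functions now shows that
$$f(\,\cdot\,g^t)\to f_\theta\quad\text{in }L^2(\mathcal D)\text{ for almost every }\theta\in\Theta_l. \tag{A5}$$

*Step 3: Recurrence.* Fix $g=g_{l,\theta}$. We claim that, almost surely,
$$\mathcal V\text{ contains every norm limit of a sequence }x_t\in g^t\mathcal V. \tag{A6}$$
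Along a further subsequence, the tuples for $T,gT,g^2T,\ldots$ converge jointly in law. Their limit is stationary by the choice of $\mu_\nu$. Denote its spans by $\mathcal V^{(0)},\mathcal V^{(1)},\ldots$, where $\mathcal V^{(0)}=\mathcal V$.

Before the limit, $g$ maps each vector of one tuple to a combination of the next tuple, with coefficients bounded by the operator norm of $g$. This relation is weakly closed. Hence $g\mathcal V^{(t)}\subset\mathcal V^{(t+1)}$.

Fix a countable base of open balls in $\mathcal H$. By Poincaré's recurrence theorem, almost surely each such ball that misses $\mathcal V^{(0)}$ also misses $\mathcal V^{(t)}$ for infinitely many $t$. A limit of $x_t$ outside the closed set $\mathcal V^{(0)}$ would contradict this, which proves (A6). By Fubini's theorem, almost surely (A6) holds for every $l$ and almost every $\theta\in\Theta_l$.

*Step 4: Counting dimensions.* Fix a realisation of $\mathcal V$ with this property and with an element $x$ as in (A4). Let $e_l$ be the $l$th unit row vector.

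If $l\ge i$ and $l>n$, then $u_l\ne u_{<l}\theta$ for almost every $\theta$. By (A5), $2^{-t}g^tx\to(u_l-u_{<l}\theta)(e_l,0)$. Therefore $(e_l,0)\in\mathcal V$.

From now on take $l=j$. The first component of $x-(u_j-u_{<j}\theta)(e_j,0)$ is fixed by $g$. Applying (A5) and (A6) to this element shows that $(u,f_\theta)\in\mathcal V$ for almost every $\theta$. In particular, $\mathcal V$ contains $(0,f-f_\theta)$, which depends on $W_j$.

Let $F(Z,\theta)$ be a mollification of $f_\theta(Z)$ in $\theta$. Then $(0,\partial_zF(\cdot,\theta))\in\mathcal V$ for every direction $z\in\mathbb R^{j-1}$. The family $f_\theta$ is not almost everywhere constant in $\theta$; otherwise, letting $\theta''\to0$ would show that $f$ does not depend on $W_j$. We can therefore choose the mollifier and $\theta$ so that the linear map $z\mapsto\partial_zF(\cdot,\theta)$ is nonzero.

Its kernel $\mathcal N$ has dimension at most $n-1$. Indeed, $F$ depends on $\theta$ only through $Z_{<j}\theta$, so $\partial_zF(Z,\theta)=0$ whenever $Z_{<j}z=0$. If $\dim\mathcal N\ge n$, then $\mathcal N+\ker Z_{<j}=\mathbb R^{j-1}$ for almost every $Z$, and the map would vanish. Thus its range supplies $j-n$ independent elements of $\mathcal V$ whose first component is zero and which do not depend on $W_j$.

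Together with $(0,f-f_\theta)$, we have $j-n+1$ independent elements with first component zero. We also have $p-i+1$ elements with independent first components. These are $(e_l,0)$ for $l\ge i$ if $i>n$. If $i=n$, they are $x$ and $(e_l,0)$ for $l>n$. Consequently
$$(j-n+1)+(p-i+1)\le m,$$
that is, $j-i\le w-1$. This contradiction completes the proof. ∎

### A.2 Lemmas for the constructions

For the upper bounds, it suffices to attain the stated value up to any $\epsilon>0$, uniformly for $T$ in a given compact subset of $\mathbb G$ and $\beta$ in a given bounded set. A diagonal argument over an exhausting sequence of such sets then gives a single sequence of recursions. Constants in the constructions may depend on these sets and on $(n,p)$.

Unless stated otherwise, the state is $(b,v)\in\mathbb R^p\times\mathbb R^r$. It starts at $(\beta_{\rm ini},0)$, and the output is $b$. Responses enter only through the residual $\hat\varepsilon=Y-Xb$, so (C3) holds. Put $\eta=T(b-\beta)$. Then $\hat\varepsilon=\varepsilon-Z\eta$ and $\rho_K=nKE\|\eta\|^2$. The coordinate $\eta_j$ depends only on $b_j,\ldots,b_p$.

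For $U=\{1,\ldots,a\}$, the gradient step $b_U\leftarrow b_U+\gamma X_U^\top\hat\varepsilon$ changes only $\eta_U$. It adds $\gamma T_{UU}T_{UU}^\top Z_U^\top(\varepsilon-Z\eta)$. Expanding the square shows that, for small $\gamma$,
$$E\|\eta_U^{\rm new}\|^2\le(1-c\gamma)E\|\eta_U\|^2+C\gamma^2(1+E\|\eta_{U^c}\|^2). \tag{A7}$$
Taking $a=p$ and $\gamma_k=2/\{c(k+k_1)\}$ with $k_1$ large gives $E\|\eta\|^2\le C/k$ after $k$ steps. We call this the *pilot*.

The next lemma applies an unknown matrix to $v$ without storing it. It was suggested by the few-register computations of Ben-Or and Cleve (1992).

**Lemma 3.** *Let $\Gamma(T)$ be a continuous $p\times r$ matrix function, and let $\epsilon>0$. Using a number of sub-samples that does not depend on $K$, a recursion can replace $(b,v)$ by $(b+\hat\Gamma v,0)$. Here $\hat\Gamma$ depends only on the covariates of these sub-samples, and $E\|\hat\Gamma-\Gamma(T)\|^2\le\epsilon$. Rows that vanish identically in $\Gamma$ also vanish in $\hat\Gamma$.*

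*Proof.* The Cholesky factor $T$ is a continuous function of $H$. By the Stone–Weierstrass theorem, $\Gamma$ is uniformly approximated by a finite sum $\sum_{l\ge1}\Gamma_l\exp\{\operatorname{tr}(S_lH)\}$ with symmetric $S_l$ and with the required zero rows. Put $S_0=0$.

In stage $l$, read $M$ sub-samples. For each one, multiply $v$ by $1+x^\top(S_l-S_{l-1})x/M$, where $x^\top$ is its first row. Then add $\Gamma_lv$ to $b$. Computing the first two moments shows that the product of the $M$ factors tends to $\exp[\operatorname{tr}\{(S_l-S_{l-1})H\}]$ in $L^2$, uniformly in $T$. Take $M$ large, and reset $v$ after the last stage. ∎

**Lemma 4.** *Let $V=\{a+1,\ldots,a+r\}\subset\{1,\ldots,p\}$, let $K'=\lfloor tK\rfloor$ with $t>0$, and let $\omega_j\in[0,1]$ for $j\in V$. Suppose $v=0$ and $E\|\eta\|^2=O(1/K)$. For every $\epsilon>0$, a recursion can read $K'+O(1)$ sub-samples and end with these two properties again, such that:*

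1. *$\eta_j$ is unchanged for $j>a+r$;*
2. *for $j\in V$, $\eta_j$ becomes $(1-\omega_j)\eta_j+\omega_j\xi_j$, up to an error of mean square at most $\epsilon/K$ for large $K$.*

*Here $\xi_j$ is the average of $Z_j^\top\varepsilon/n$ over the first $K'$ of these sub-samples.*

*Proof.* Let $U=\{1,\ldots,a\}$ and let $\lambda\ge1$ be a constant. For $K'$ steps, update simultaneously
$$b_U\leftarrow b_U+(\lambda/K)X_U^\top\hat\varepsilon,\qquad v\leftarrow v+X_V^\top\hat\varepsilon/(nK').$$
By (A7), $E\|\eta\|^2\le C\lambda/K$ throughout for large $K$, with $C$ independent of $\lambda$. The coordinates outside $U$ remain fixed.

Put $\zeta=(nK')^{-1}\sum Z^\top\hat\varepsilon$. The total change in $b_U$ is $(\lambda nK'/K)T_{UU}^\top\zeta_U$, so $E\|\zeta_U\|^2\le C/(\lambda K)$. Next,
$$\zeta_V=\xi_V-\eta_V-(nK')^{-1}\sum(Z_V^\top Z\eta-n\eta_V).$$
The last term is a martingale average with mean square $O(\lambda/K^2)$.

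Since $v=T_{UV}^\top\zeta_U+T_{VV}^\top\zeta_V$, we can choose $\lambda$ so that $T_{VV}^{-\top}v$ equals $\xi_V-\eta_V$ up to an arbitrarily small multiple of $1/K$ in mean square. Apply Lemma 3 with $\Gamma=(T^{-1})_{\cdot V}\operatorname{diag}(\omega)T_{VV}^{-\top}$, whose rows beyond $a+r$ vanish. Its approximation error is also arbitrarily small on this scale, because $\hat\Gamma$ is independent of $v$ and $E\|v\|^2=O(1/K)$. ∎

## APPENDIX B. PROOF OF THE THEOREMS

Write $q=2p-m=p-r$.

### B.1 Proof of Theorem 1

**Part 1: Upper bound.** For $r=0$, use SOS. Otherwise let $V=\{1,\ldots,r\}$, $\Pi=\operatorname{diag}(I_r,0)$ and
$$G(X)=(X^\top X)^{-1}-\operatorname{diag}\{(X_V^\top X_V)^{-1},0\}.$$
Run the pilot for $k_0=\lceil\delta K\rceil$ steps. For $k_0<k\le K'$, where $K'=K-O(1)$, update
$$b\leftarrow b+k^{-1}G(X)X^\top\hat\varepsilon,\qquad v\leftarrow v+X_V^\top\hat\varepsilon/(nK').$$
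Finally, use Lemma 3 to add an approximation of $H_{VV}^{-1}v$ to $b_V$.

As $T$ is upper triangular, $TG(X)T^\top=G(Z)$. The matrix $G(Z)Z^\top Z$ has mean $I-\Pi$ and finite second moments. Therefore
$$E\|\eta_k\|^2\le(1+C/k^2)E\|\eta_{k-1}\|^2+C/k^2,$$
which gives $E\|\eta_k\|^2\le C/k_0$ for $k\ge k_0$. This $C$ does not depend on $\delta$.

Let $J=\{G(Z)+\Pi/n\}Z^\top$, so that $E(JZ)=I$. Let $\zeta_k$ be $k\eta_k$ plus the sum of $\Pi Z^\top\hat\varepsilon/n$ over steps $k_0+1,\ldots,k$. Its increments are the martingale differences $J\varepsilon+(I-JZ)\eta_{k-1}$. Hence
$$E\|\zeta_{K'}\|^2\le C\delta K+K\{E\|J\|^2+o(1)\}.$$
An exact final correction would give $\eta=\zeta_{K'}/K'$. Since $E\|v\|^2=O(1/K)$, the error from Lemma 3 can be made arbitrarily small on the scale $1/K$.

With $S=Z^\top Z$ and $G=G(Z)$, we have $GSG=G$ and $GS\Pi=0$. The mean of an inverse Wishart matrix then gives
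$$nE\|J\|^2=\frac{np}{n-p-1}-\frac{nr}{n-r-1}+r=p+h(p)-h(r).$$
Letting $\delta\to0$ proves assertion 1. The upper bound in assertion 2 follows from $h'(x)=(2x+1)\{1+O(p/n)\}/n$ on $[0,p]$.

**Part 2: Lower bound.** Assume $q\ge1$ and fix $R>p\mathcal R$. Apply Lemma 1 with $T=H^{1/2}$.

*Step 1: Removing the accumulated bias.* For good $T$, put
$$\tilde F_k=F_k-Z^\top/n,\quad D_k=E(\tilde F_kZ),\quad \bar D_k=\frac1k\sum_{l\le k}D_l,\quad G_k=\tilde F_k-\bar D_kZ^\top/n .$$
By (A2), $KP_k=k(I+\bar D_k)$ and $\sum_kD_k=0$. It follows that $(n/K)\sum_kE\|\tilde F_k\|^2\le R-p$. Furthermore,
$$nE\|\tilde F_k\|^2-nE\|G_k\|^2=2\langle D_k,\bar D_k\rangle-\|\bar D_k\|^2\ge k\|\bar D_k\|^2-(k-1)\|\bar D_{k-1}\|^2 .$$
The right side telescopes to zero, as in the classical proof of Hardy's inequality. In particular, $\sum_k\|\bar D_k\|^2\le4\sum_k\|D_k\|^2$ by the Cauchy–Schwarz inequality. Using (A1), we obtain
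$$\frac nK\sum_kE\|G_k\|^2\le R-p,\qquad \frac1K\sum_k\|\bar D_k\|^2\le4(R-p). \tag{B1}$$

*Step 2: Directions that the state cannot distinguish.* Fix $k\ge2$, and put $S=X^\top X$ and $\Omega=H^{-1}$. The pairs $(y,z)\in\mathbb R^{2p}$ with
$$L_ky=knB_k(X)XS^{-1}z$$
form a subspace of dimension at least $q$. This subspace depends on $X$ but not on $H$. Multiplying by $K\Phi_k/k$ and using (A3) gives, for every such pair,
$$(I+\bar D_k)H^{1/2}(y-\Omega z)=nG_kXS^{-1}z. \tag{B2}$$

*Step 3: A Wishart prior.* Let $\alpha=p/n$. In the rest of the proof, $o(1)$ refers to $\alpha\to0$ and is uniform in $p$ and $m$. Take $\Omega\sim W_p(\nu,I/\nu)$ with $\nu=\lceil\sqrt{np}\rceil$. Given $X$, it is Wishart with $\nu+n$ degrees of freedom and mean $\bar\Omega=(\nu+n)(\nu I+S)^{-1}$. For $\Delta=\Omega-\bar\Omega$,
$$E(\Delta^2\mid X)=\{\bar\Omega^2+\operatorname{tr}(\bar\Omega)\bar\Omega\}/(\nu+n).$$

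We use the standard bound $E\|Z^\top Z/d-I\|_{\rm op}^4\le C(p/d)^2$ for a $d\times p$ standard Gaussian matrix with $d\ge p$. It follows from the singular value tail bounds of Davidson and Szarek (2001). Consequently the events
$$\mathcal A_1=\{\|S/n-I\|_{\rm op}\le\alpha^{1/8}\},\qquad\mathcal A_2=\{\|\Omega-I\|_{\rm op}\le\alpha^{1/8}\}$$
have probability $1-o(1)$. Put $\sigma^2=(p+1)/n$. On $\mathcal A_1$, we have $\|\bar\Omega-I\|_{\rm op}=o(1)$ and
$$E(\Delta^2\mid X)\succeq\{1-o(1)\}\sigma^2I,\qquad E(\|\Delta\|_{\rm op}^4\mid X)\le C\sigma^4 .$$

Choose, measurably in $X$, $q$ pairs $(y_l,z_l)$ from Step 2 that are orthonormal for the positive definite form $\|z\|^2+\sigma^{-2}\|y-\bar\Omega z\|^2$. Let $M_k$ have columns $y_l-\Omega z_l$. The matrix with columns $z_l$ has operator norm at most one, and $\|M_k\|_{\rm op}\le\sigma+\|\Delta\|_{\rm op}$. On $\mathcal A_1$, therefore,
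$$E(\|M_k\|^2\mid X)\ge\{1-o(1)\}q\sigma^2,\qquad E(\|M_k\|^4\mid X)\le Cq^2\sigma^4 .$$

Let $\mathcal A$ be the intersection of $\mathcal A_1$, $\mathcal A_2$ and the event that $T$ is good. For large $K$ it has probability $1-o(1)$. The Cauchy–Schwarz inequality gives $E(\|M_k\|^21_{\mathcal A})\ge\{1-o(1)\}q\sigma^2$.

On $\mathcal A$, we have $\|M_k\|_{\rm op}=o(1)$ and $\|nXS^{-1}\|_{\rm op}=\{1+o(1)\}\sqrt n$. Hence (B2) implies
$$\|M_k\|\le\{1+o(1)\}\sqrt n\,\|G_k\|+o(1)\|\bar D_k\| .$$
Take root mean squares on $\mathcal A$, average over $k\ge2$ and apply (B1). This yields $\{1-o(1)\}q\sigma^2\le R-p$. Letting $R\downarrow p\mathcal R$ completes the proof. ∎

### B.2 Proof of Theorem 2

**Part 1: Upper bound.** The construction reuses a workspace across groups of coordinates, as Wu et al. (2026) do for mean estimation with finitely many bits. Here the unknown covariance dictates the order of the groups.

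Write $p=\ell r+r_0$ with $0\le r_0<r$. For $0\le i<r$, the class $\{j:p-j\equiv i \pmod r\}$ has $\ell_i$ members, where $\ell_i=\ell+1$ for $i<r_0$ and $\ell_i=\ell$ otherwise. Spend a fraction $\delta$ of the stream on the pilot, and identify the rest with $[0,1)$. At time $t$, class $i$ *serves* the coordinate $p-i-r\lfloor t\ell_i\rfloor$.

Since $\lfloor t(\ell+1)\rfloor-\lfloor t\ell\rfloor\in\{0,1\}$, the served coordinates always form a window of $r$ consecutive indices. The window moves towards smaller indices in finitely many phases.

Apply Lemma 4 in each phase, choosing its accuracy after the constants of the earlier phases. Let $\omega_j$ be the length of the phase divided by the total service time of $j$ up to the end of that phase. The first phase that serves $j$ has $\omega_j=1$. After its last phase, $\eta_j$ no longer changes.

Up to an arbitrarily small error, the final $\eta_j$ is thus the average of $Z_j^\top\varepsilon/n$ over a fraction $(1-\delta)/\ell_i$ of the stream, where $i$ is the class of $j$. The risk is therefore arbitrarily close to $\sum_i\ell_i^2=Q(p,r)$.

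**Part 2: Lower bound.** Suppose $\mathcal R<\infty$. Fix $R>p\mathcal R$ and a small $\delta>0$. Draw $T$ from the distribution of Lemma 2 with parameter $\delta^2/2$. Take $K$ so large that $T$ is good with probability at least $1/2$ and $R/K\le\delta^2$.

For good $T$, let $f_{kj}$ be row $j$ of $F_k$, and put
$$\pi_{kj}=(P_k)_{jj},\qquad d_{kj}=E(f_{kj}Z_j)=K(\pi_{kj}-\pi_{k-1,j}).$$
By (A1) and (A2), $\|P_k\|^2\le R$ and $K^{-1}\sum_{k,j}d_{kj}^2\le R$. Call $j$ *active* at step $k\ge2$ if
$$|\pi_{kj}|\ge\delta,\qquad|d_{kj}|\ge\delta,\qquad E\|f_{kj}\|^2\le\delta^{-2}.$$
Let $t_j$ be the fraction of steps at which $j$ is active.

Consider the steps after the last one at which $|\pi_{kj}|<\delta$. Over these steps, $K^{-1}\sum d_{kj}\ge1-\delta$. Those with $|d_{kj}|<\delta$ contribute at most $\delta$. Those with $E\|f_{kj}\|^2>\delta^{-2}$ contribute at most $\delta R$, by (A1) and (A2). The step $k=1$ contributes at most $\sqrt{R/K}\le\delta$. The active steps therefore contribute at least $1-(3+R)\delta$. By the Cauchy–Schwarz inequality,
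$$R\ge\{1-(3+R)\delta\}^2\sum_{j=1}^p1/t_j\qquad\text{for every good }T. \tag{B3}$$

By (A3), each row of $(P_k,F_k)$ belongs to the space $\mathcal V_T$ built from $(L_k,KB_k)$. An active row has norm at most $2/\delta$. For a pair $(i,j)$ as in Lemma 2, the conditional probability that both are active at step $k$, given that $T$ is good, is thus at most $\delta^2$.

Suppose $w=n+r-1\ge1$, and let $\mathcal J$ be a residue class modulo $w$ in $\{n,\ldots,p\}$. Lemma 2 applies to any two distinct members. The number of active members is at most one plus the number of active pairs. Hence
$$E\Big(\sum_{j\in\mathcal J}t_j\ \Big|\ \text{good}\Big)\le1+p^2\delta^2,\qquad E\Big(\sum_{j\in\mathcal J}1/t_j\ \Big|\ \text{good}\Big)\ge\frac{|\mathcal J|^2}{1+p^2\delta^2},$$
where the second inequality is Jensen's. For $j<n$, use $t_j\le1$. Substituting into (B3) and letting $\delta\to0$ gives $R\ge n-1+Q(p-n+1,w)$. This proves assertion 2.

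**Part 3: Single observations.** For $n=1$, $r\ge1$ and $p\ge2$, the two bounds coincide. For $p=1$ and $m=2$, combine Part 1 with $\mathcal R\ge1$.

If $n=1$ and $m=p\ge2$, then $w=0$, and Lemma 2 applies with $i=j=2$. It gives $E(t_2\mid\text{good})\le\delta^2$, which contradicts (B3) for small $\delta$. Hence $\mathcal R=\infty$. ∎

### B.3 Proof of Proposition 1

In the first half of the stream, multiply each $(X_k,Y_k)$ by an $(n-d)\times n$ matrix with orthonormal rows that annihilates the first $d$ columns of $X_k$. Choose this matrix as a function of those columns. The resulting data satisfy (C1) with $n-d$ rows, coefficient $\beta_{>d}$ and Cholesky factor $T_{>d,>d}$.

No register is needed for $\beta_{\le d}$ at this stage, so $r+d$ registers are spare. Apply the construction of Theorem 2, using at most $p-d$ of them. This stage is empty if $d=p$. Up to an arbitrarily small error, it gives
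$$KE\|\eta_{>d}\|^2\le 2Q(p-d,r+d)/(n-d).$$

In the second half, keep $b_{>d}$ fixed. Let $b_{\le d}$ be the running average of the sub-sample least squares coefficients of $Y-X_{>d}b_{>d}$ on $X_{\le d}$. This uses $p$ registers in total, and the whole procedure satisfies (C3). The error $\eta_{\le d}$ is the average of
$$(Z_{\le d}^\top Z_{\le d})^{-1}Z_{\le d}^\top(\varepsilon-Z_{>d}\eta_{>d}).$$
Given $\eta_{>d}$, these terms are independent and centred, with mean square $(1+\|\eta_{>d}\|^2)\,d/(n-d-1)$. Adding the two contributions proves the result. ∎

### B.4 Proof of Theorem 3

**Lower bound.** We may assume $q\ge1$. If $n+r\le p/4$, Theorem 2 gives $\mathcal R\ge9p/\{16(n+r)\}$. Hence $\mathcal R-1\ge5q/\{16(n+r)\}$.

Suppose instead that $n+r>p/4$. By Theorem 1, there is a universal $C_0$ such that $\mathcal R(n',p,m)-1\ge q/(2n')$ for $n'\ge C_0p$. Choose a multiple $n'$ of $n$ with $C_0p\le n'\le C_0p+n$. Grouping consecutive steps turns a recursion for size $n$ into one for size $n'$, so $\mathcal R(n,p,m)\ge\mathcal R(n',p,m)$. The claim follows because $n'\le(1+4C_0)(n+r)$.

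**Upper bound.** We consider three cases.

*Case 1: $n\ge4p$.* Here $h'\le8p/n$ on $[0,p]$. Theorem 1 gives $\mathcal R-1\le8q/n\le10q/(n+r)$.

*Case 2: $n<4p$ and $r\ge p/2$.* Here $Q(p,r)=p+2q$. Theorem 2 gives $\mathcal R-1\le2q/p\le10q/(n+r)$.

*Case 3: $n<4p$ and $r<p/2$.* Here $q>p/2$ and $n+r<5p$, so it suffices to show that $\mathcal R\le C\{1+p/(n+r)\}$.

If $n\le2$, then $r\ge1$, and Theorem 2 gives $\mathcal R\le1+p/r\le1+3p/(n+r)$.

If $n\ge3$, take $d=\lceil n/8\rceil$. Then $d\le\min(p,n-2)$ and $n-d-1\ge n/3$. Proposition 1 gives
$$\mathcal R\le12+\frac{6p}{r+d}\le12+\frac{48p}{n+r}.$$
This completes the proof. ∎
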